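# The Limits of Error Bound Minimization for Active Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Gu, Zhang and Han select labels by minimizing a Fisher information criterion that bounds the out-of-sample error of ℓ₂-regularized logistic regression. With $n$ labels, their bound multiplies the criterion by at least $n$, whereas a constant suffices in linear regression. We determine the best possible multiplier for a well-specified model with examples in the unit ball of $\mathbb R^d$ and a parameter of bounded norm. At the best regularization level it has order $\min\{\sqrt d,n^{1/3}\}$. The lower bound holds for every convex penalty that is invariant under signed permutations, even one chosen after seeing the labels. We then construct a pool on which exact minimization of the criterion in a fixed number of batches, followed by any such estimator, has error $\Omega(n^{-2/3})$, while random sampling has error $O(1/n)$.

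## 1 INTRODUCTION

An active learner must judge examples before seeing their labels. For logistic regression, a common score is the trace of the inverse regularized Fisher information against a validation set. Gu, Zhang and Han [9] support this score with a finite sample bound. For any fixed training sample, they bound the expected squared error of the predicted class probabilities by a multiple of the score, and their algorithm minimizes the score batch by batch.

How much this argument guarantees depends on the multiplier, which is at least $n$ in [9]. Asymptotic theory and the analogy with ridge regression both suggest that a constant should be enough. If it were, a set of examples with a small score would always yield an accurate classifier.

We show that the truth lies strictly between these two values. We keep the model assumptions of [9] and treat the bound on the parameter norm as a constant.

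- **The sharp multiplier.** Let $\lambda$ be the regularization parameter, $\mu=n\lambda$ and $r=\min\{d,n/\mu\}$. For $\mu$ between a constant multiple of $\log(2r)$ and $n$, the best multiplier has order $\mu+r^{3/2}/\mu^2$ (Theorems 1 and 2).
- **The limit of tuning.** The minimum of this expression has order $\min\{\sqrt d,n^{1/3}\}$. In the worst case, no data-dependent $\lambda$ does better, and neither does the lasso, the elastic net or any other symmetric convex penalty (Theorem 3).
- **The effect on active learning.** There is a pool on which the criterion selects precisely the examples that make these estimators fail. With $T$ batches of size $b$, the method loses a factor of order at least $(b/T)^{1/3}$ to random sampling (Theorem 4).

The mechanism behind our examples is the classical incidental parameter bias of Neyman and Scott [12]. Our contribution is to find how much of this bias regularization can remove, and to show that bound minimization can create it.

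Section 2 determines the multiplier, and Section 3 compares bound minimization with random sampling. Section 4 discusses related work, and Section 5 concludes.

## 2 SHARP FINITE SAMPLE ANALYSIS OF LOGISTIC REGRESSION

### 2.1 NOTATION

We write $\|\cdot\|$ for the Euclidean norm, $\|z\|_A^2=z^\top Az$, and $\sigma(t)=1/(1+e^{-t})$. A radius $R\ge3$ is fixed throughout. Positive constants $c,C,K$, and those hidden in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $R$.

We will use the function
$$\gamma(\theta,\alpha)=2\sigma(\theta)-\sigma(\theta+\alpha)-\sigma(\theta-\alpha)
=\frac{\sinh\theta\,(\cosh\alpha-1)}{(\cosh\theta+1)(\cosh\theta+\cosh\alpha)}.$$
Taylor's theorem and the closed form give, respectively,
$$|\gamma(\theta,\alpha)|\le\alpha^2\ \text{ for all }\theta,\qquad
\gamma(\theta,\alpha)\ge c\min\{\alpha^2,1\}\ \text{ for }\theta\in[\tfrac14,\tfrac34].\tag{1}$$

### 2.2 THE MODEL AND THE BOUND

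The training examples $X=[x_1,\dots,x_n]$ and the validation examples $v_1,\dots,v_m$ lie in the unit ball of $\mathbb R^d$. The labels $y_i\in\{0,1\}$ are independent with means $\sigma(x_i^\top w_*)$, where $\|w_*\|\le R$. Put $\xi_i=y_i-\sigma(x_i^\top w_*)$.

Let $L(w)$ be the negative log-likelihood, summed over the sample. The estimator of [9] is
$$\hat w_\mu=\arg\min_w\ \mu\|w\|^2+L(w),\qquad \mu=n\lambda .$$
With $H=\sum_i\sigma'(x_i^\top w_*)x_ix_i^\top$, define the error and the criterion by
$$\mathrm{Err}(w)=\frac1m\sum_j\big(\sigma(v_j^\top w)-\sigma(v_j^\top w_*)\big)^2,\qquad
\Phi_\mu=\frac1m\sum_j\sigma'(v_j^\top w_*)\,v_j^\top(\mu I+H)^{-1}v_j .$$

Theorem 2 of [9] has the form $\mathbb E\,\mathrm{Err}(\hat w_\mu)\le nC_2\Phi_\mu$, with $C_2=(1+\lambda R)^2(1+\lambda)^2/\lambda^2\ge1$. It evaluates the validation weights $\sigma'(v_j^\top\cdot)$ at a random point between $w_*$ and $\hat w_\mu$. We evaluate them at $w_*$, so that the bound is deterministic. Theorems 2 and 3 remain true for any validation weights in $[0,1/4]$.

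The best multiplier is
$$\rho(n,d,\mu)=\sup\ \frac{\mathbb E\,\mathrm{Err}(\hat w_\mu)}{\Phi_\mu},$$
where the supremum is over all samples, validation sets and parameters as above with $\Phi_\mu>0$. For linear ridge regression with unit noise variance, the analogous quantity is at most $1+\mu R^2$.

### 2.3 THE UPPER BOUND

**Theorem 1.** *Let $r=\min\{d,n/\mu\}$, and let $K$ be a sufficiently large constant. If $K\log(2r)\le\mu\le n$, then*
$$\rho(n,d,\mu)\lesssim\mu+r^{3/2}/\mu^2 .$$

*Proof.* Put $\kappa=\sigma'(R+2)$, and note that $r,\mu\ge1$. We split $\hat w_\mu-w_*$ into a bias, a linear term and a remainder.

*Bias.* Let $\bar w$ minimize $\mu\|w\|^2+\mathbb EL(w)$. Since $w_*$ minimizes $\mathbb EL$, we have $\|\bar w\|\le R$. Stationarity gives
$$(2\mu I+XSX^\top)(\bar w-w_*)=-2\mu w_*,$$
where $S$ is a diagonal matrix of secant slopes of $\sigma$, all in $[\kappa,1/4]$.

Let $s_i=x_i^\top\bar w$ and $A=2\mu I+\sum_i\sigma'(s_i)x_ix_i^\top$. The matrices $A$, $2\mu I+XSX^\top$ and $\mu I+H$ are within constant factors of one another in the semidefinite order. Hence $\|\bar w-w_*\|_A^2\lesssim\mu$.

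*Linear term.* Let $Z=A^{-1}X\xi$. Since $XX^\top\preceq A/\kappa$, we have $\mathbb E(v^\top Z)^2\lesssim v^\top A^{-1}v$ for every $v$.

Put $t_i=x_i^\top Z$ and $\ell_i=x_i^\top A^{-1}x_i$. By Hoeffding's inequality, $t_i$ is sub-Gaussian with variance proxy at most $C\ell_i$. Moreover,
$$\ell_i\le1/\mu,\qquad\sum_i\ell_i\lesssim r.\tag{2}$$

*Remainder.* Let $\Delta=\hat w_\mu-\bar w-Z$ and $\tau_i=x_i^\top\Delta$. Subtracting the stationarity conditions of $\hat w_\mu$ and $\bar w$ gives
$$2\mu\Delta+\sum_i x_i\big(\sigma(s_i+t_i+\tau_i)-\sigma(s_i+t_i)\big)
=-\sum_ix_i\big(\sigma(s_i+t_i)-\sigma(s_i)-\sigma'(s_i)t_i\big).$$
Take the inner product with $\Delta$. With $t_{\max}=\max_i|t_i|$ and $\psi(\tau)=\min\{\tau^2,|\tau|\}$, we obtain
$$2\mu\|\Delta\|^2+\sigma'(R+1+t_{\max})\sum_i\psi(\tau_i)\le\frac12\sum_it_i^2|\tau_i|.\tag{3}$$
Since $|\tau_i|\le\|\Delta\|$, we also have
$$\|\Delta\|_A^2\le2\mu\|\Delta\|^2+(1+\|\Delta\|)\sum_i\psi(\tau_i).\tag{4}$$

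Consider the event $\mathcal E=\{t_{\max}^2\le\kappa\}$. On it, $\sigma'(R+1+t_{\max})\ge\kappa$ and
$$\tfrac12t_i^2|\tau_i|\le\tfrac\kappa2\psi(\tau_i)+t_i^4/(8\kappa).$$
The last inequality is the AM–GM inequality when $|\tau_i|\le1$, and follows from $t_i^2\le\kappa$ otherwise.

Let $F=\sum_it_i^4$. On $\mathcal E$, (3) gives $\mu\|\Delta\|^2+\sum_i\psi(\tau_i)\lesssim F$, and then (4) gives $\|\Delta\|_A^2\lesssim F+F^{3/2}/\sqrt\mu$. By Minkowski's inequality and (2), $(\mathbb EF^{3/2})^{2/3}\lesssim\sum_i\ell_i^2\lesssim r/\mu$. Therefore
$$\mathbb E\big[\|\Delta\|_A^2\,1_{\mathcal E}\big]\lesssim r/\mu+r^{3/2}/\mu^2\lesssim\mu+r^{3/2}/\mu^2,$$
where we used $r/\mu=\mu^{1/3}(r^{3/2}/\mu^2)^{2/3}$.

To handle $\mathcal E^c$, let $Q=\sum_it_i^2$. The right side of (3) is at most $Q\|\Delta\|/2$. Thus $\|\Delta\|\le Q$, and (3) and (4) give $\|\Delta\|_A^2\lesssim Q^2(1+Q)e^{t_{\max}}$. By (2), $Q$ has $L^p$ norm $O(r)$ for each fixed $p$. Also,
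$$\mathbb Ee^{4t_{\max}}\le e^4+\sum_i\mathbb E\,t_i^2e^{4|t_i|}\lesssim r,\qquad
\Pr(\mathcal E^c)\le\sum_i2e^{-2\kappa^2/\ell_i}\lesssim re^{-\kappa^2\mu}.$$
Hölder's inequality now gives $\mathbb E[\|\Delta\|_A^2\,1_{\mathcal E^c}]\lesssim r^4e^{-\kappa^2\mu/2}$, which is at most $1$ when $K$ is large.

Combining the three terms by the Cauchy–Schwarz inequality, we get for every $v$
$$\mathbb E\big(v^\top(\hat w_\mu-w_*)\big)^2\lesssim(\mu+r^{3/2}/\mu^2)\,v^\top(\mu I+H)^{-1}v .$$
The theorem follows because $\sigma$ is Lipschitz and $\sigma'(v_j^\top w_*)\ge\kappa$. □

**Remark 1:** For large $n$, the choice $\mu=2K\min\{\sqrt d,n^{1/3}\}$ is admissible and satisfies $r\le\mu^2$. It gives $\rho\lesssim\min\{\sqrt d,n^{1/3}\}$.

### 2.4 A MATCHING LOWER BOUND

**Theorem 2.** *Under the conditions of Theorem 1, $\rho(n,d,\mu)\gtrsim\mu+r^{3/2}/\mu^2$.*

*Proof.* For the first term, work in one dimension. Let $v=w_*=1$, and let every $x_i$ equal $\varepsilon=\sqrt{\mu/n}$. If $\hat w_\mu\ge1/2$, stationarity implies $\mu\le\varepsilon\sum_i\xi_i+\mu/8$. By Chebyshev's inequality this has probability at most $1/3$. Thus $\mathbb E\,\mathrm{Err}\gtrsim1$ while $\Phi_\mu\le1/\mu$, so $\rho\gtrsim\mu$.

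For the second term we may assume $r\ge C\mu^2$ with $C$ large, since otherwise it is $O(\mu)$. Put
$$k=\lceil\mu\rceil,\qquad J=\lfloor r/10\rfloor,\qquad N=2kJ,\qquad\omega=\sqrt{\mu/N}.$$
Take orthonormal vectors $a,u,e_1,\dots,e_J$, and let $w_*=a$. The sample has three groups:

- Group $+$ has $k$ copies of each of the $2J$ vectors $(a+\omega u\pm e_j)/2$.
- Group $-$ has $N$ copies of $(a-\omega u)/2$.
- Group $0$ has $h\le\sqrt J$ copies of $u$, with $h$ chosen below.

Pad the sample to size $n$ with zero vectors.

Write $\theta=a^\top\hat w_\mu/2$, $\varphi=u^\top\hat w_\mu$, $\alpha_j=e_j^\top\hat w_\mu/2$ and $\theta_\pm=\theta\pm\omega\varphi/2$. Let $S_+,S_-,S_0$ be the sums of the fitted residuals $y_i-\sigma(x_i^\top\hat w_\mu)$ over the three groups. Let $\delta_j$ be the mean label of the copies containing $+e_j$ minus that of the copies containing $-e_j$. Stationarity reads
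$$S_++S_-=8\mu\theta,\qquad 2\mu\varphi=\tfrac\omega2(S_+-S_-)+S_0,\tag{5}$$
$$\delta_j=(8\mu/k)\alpha_j+\sigma(\theta_++\alpha_j)-\sigma(\theta_+-\alpha_j).$$
The last equation gives $|\delta_j|/9\le|\alpha_j|\le|\delta_j|/4$. If $\Xi_\pm$ denote the sums of $\xi_i$ over the first two groups, then
$$S_+=\Xi_++N\big(\sigma(\tfrac12)-\sigma(\theta_+)\big)+k\sum_j\gamma(\theta_+,\alpha_j),\qquad
S_-=\Xi_-+N\big(\sigma(\tfrac12)-\sigma(\theta_-)\big).$$

The variables $k\delta_j^2$ are independent, with mean $2\sigma'(1/2)\approx0.47$ and bounded variance. So with probability at least $0.9$,
$$|\Xi_\pm|\le5\sqrt N\qquad\text{and}\qquad J/4\le k\sum_j\delta_j^2\le J .$$
We work on this event and show that $|\varphi|\gtrsim\sqrt J/\mu$.

Suppose $|\varphi|\le\sqrt J/\mu$, so that $|\theta_+-\theta_-|\le1/\mu$. Comparing the objective at $\hat w_\mu$ and at $0$ gives $\mu\|\hat w_\mu\|^2\le3N$, hence $\mu|\theta|\le N/\sqrt J$. Dividing the first equation of (5) by $N$ and using (1) yields
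$$|\sigma(\theta_+)+\sigma(\theta_-)-2\sigma(\tfrac12)|\lesssim1/k+1/\sqrt J.$$
Since $\mu$ and $J$ exceed large constants, $\theta_+\in[1/4,3/4]$. By (1), $k\sum_j\gamma(\theta_+,\alpha_j)\ge c_1J$ for an absolute constant $c_1\in(0,1]$. Since $r\ge C\mu^2$, we have $10\sqrt N\le c_1J/2$, and so
$$S_+-S_-\ge c_1J/2-N\omega|\varphi|/4 .$$

Insert this in the second equation of (5), and use $\omega J\ge\sqrt J/2$, $N\omega^2=\mu$ and $|S_0|\le h$. The result is $3\mu|\varphi|\ge c_1\sqrt J/8-h$. Choosing $h=\lfloor c_1\sqrt J/16\rfloor$ gives
$$|\varphi|\ge\varphi_0:=c_1\sqrt J/(48\mu)\ge1.$$
This also holds when $|\varphi|>\sqrt J/\mu$.

Take the single validation example $v=u/\varphi_0$. Then $\mathbb E\,\mathrm{Err}\gtrsim1$. Since $H\succeq(h/4)uu^\top$, we have $\Phi_\mu\le1/(h\varphi_0^2)$. Hence $\rho\gtrsim h\varphi_0^2\asymp r^{3/2}/\mu^2$. □

**Remark 2:** In the normalization of [9], the best constant in this range of $\lambda$ is
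$$C_2\asymp\lambda+\frac{\min\{d,1/\lambda\}^{3/2}}{n^3\lambda^2}.$$
With no restriction on the dimension, this is $\lambda+n^{-3}\lambda^{-7/2}$, whose minimum has order $n^{-2/3}$.

### 2.5 A LOWER BOUND FOR ALL SYMMETRIC PENALTIES

The samples in Theorem 2 depend on $\mu$, so that theorem leaves open whether tuning $\mu$ to the sample could help. We now give one sample that defeats every choice.

Call $\hat w$ a *symmetric-penalty estimate* if it minimizes $L+\Omega$ for some proper convex $\Omega:\mathbb R^d\to(-\infty,\infty]$ that is invariant under permutations and sign changes of the coordinates. The penalty may depend on the data. This class includes ridge, lasso, elastic net, $\ell_p$-ball constraints and the unpenalized maximum likelihood estimate.

For such an estimate, $G=-\nabla L(\hat w)$ is a subgradient of $\Omega$ at $\hat w$. Hence $G^\top\Pi\hat w\le G^\top\hat w$ for every signed permutation $\Pi$. Flipping one sign, or swapping two coordinates and aligning their signs with $G$, gives
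$$G_i\hat w_i\ge0,\qquad\quad|\hat w_i|<|\hat w_l|\ \Longrightarrow\ |G_i|\le|G_l|.\tag{6}$$

Fix integers $n,k,J$, with $k$ larger than a sufficiently large constant and
$$k^3\le n,\qquad\sqrt{nk}/10\le J\le n/(2k),\qquad d\ge2k+J.\tag{7}$$
Let $a$ and $u$ be the normalized indicator vectors of two disjoint blocks of $k$ coordinates. Let $e_1,\dots,e_J$ be coordinate vectors outside these blocks. Put $w_*=a+2u$ and $\varepsilon=\sqrt{k/n}$. We use three kinds of examples:
$$\text{common: }a/2,\qquad\text{weak: }\varepsilon u,\qquad\text{rare: }(a\pm e_j)/2 .$$
A strong penalty spoils the prediction at the weak example. A mild penalty lets the $e_j$-coordinates fit noise, which biases the prediction at the common example.

**Lemma 1.** *Assume (7). Suppose at most $n$ examples are labeled: exactly $k$ copies of each rare example, and any common and weak examples, possibly chosen adaptively. Suppose the common and the weak example each make up at least a third of the validation set. Then, with probability at least $0.9$, every symmetric-penalty estimate satisfies $\mathrm{Err}(\hat w)\ge ck/n$.*

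*Proof.* Let $\Xi_1$ be the sum of $\xi_i$ over the common and rare examples, and $\Xi_2$ the sum over the weak ones. Both are martingale sums with variance at most $n/4$.

Define $\delta_j$ as in the proof of Theorem 2. By the central limit theorem, $\Pr(|\delta_j|\ge1/(2\sqrt k))\ge0.4$ for large $k$, and these events are independent. So with probability at least $0.9$, we have $|\Xi_1|,|\Xi_2|\le5\sqrt n$, and at least $J/3$ indices satisfy $|\delta_j|\ge1/(2\sqrt k)$. The rest of the proof is deterministic on this event.

Write $\theta=a^\top\hat w/2$, $\varphi=u^\top\hat w$ and $\alpha_j=e_j^\top\hat w/2$. If $|\varphi-2|>1/10$, the weak example gives $\mathrm{Err}\gtrsim\varepsilon^2=k/n$. If $|\theta-1/2|>1/4$, the common example gives $\mathrm{Err}\gtrsim1$. Assume that neither occurs.

*The penalty is mild.* We have
$$|u^\top G|\le\varepsilon|\Xi_2|+n\varepsilon^2|\varphi-2|/4\le5\sqrt k+k/40\le k/10 .$$
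The vector $G$ is constant on each of the two blocks, so its entries on the $u$-block have magnitude at most $\sqrt k/10$. Some entry of $\hat w$ on that block is at least $1.9/\sqrt k$. By (6),
$$|\hat w_i|<1.9/\sqrt k\ \Longrightarrow\ |G_i|\le\sqrt k/10.\tag{8}$$

On the $a$-block, either $G$ vanishes or, by (6), no two entries of $\hat w$ have opposite signs. In the second case $a^\top\hat w\le3/2$ forces some entry to have magnitude at most $1.5/\sqrt k$, and (8) applies. In both cases $|a^\top G|\le k/10$.

*The rare coordinates fit noise.* We have
$$e_j^\top G=\tfrac k2\big(\delta_j-\sigma(\theta+\alpha_j)+\sigma(\theta-\alpha_j)\big).$$
If $|\delta_j|\ge1/(2\sqrt k)$ and $|\alpha_j|<1/(2\sqrt k)$, then $|e_j^\top G|\ge\sqrt k/8$, contradicting (8). So at least $J/3$ indices have $|\alpha_j|\ge1/(2\sqrt k)$. By (1), $k\sum_j\gamma(\theta,\alpha_j)\ge c_2J$ for an absolute constant $c_2>0$.

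*The common prediction is biased.* Let $n_1\le n$ be the number of labeled common and rare examples. Then
$$2a^\top G=\Xi_1+n_1\big(\sigma(\tfrac12)-\sigma(\theta)\big)+k\sum_j\gamma(\theta,\alpha_j).$$
By (7), for large $k$,
$$n\,|\sigma(\theta)-\sigma(\tfrac12)|\ge c_2J-5\sqrt n-k/5\ge c_2J/2.$$
Hence $\mathrm{Err}\gtrsim J^2/n^2\gtrsim k/n$. □

**Theorem 3.** *Suppose $\min\{\sqrt d,n^{1/3}\}$ exceeds a sufficiently large constant. There exist a fixed sample of size $n$, two validation examples and a parameter with $\|w_*\|\le3$ such that, with probability at least $0.9$, every symmetric-penalty estimate satisfies*
$$\mathrm{Err}(\hat w)\ \ge\ c\,\min\{\sqrt d,n^{1/3}\}\ \sup_{\mu>0}\Phi_\mu .$$

*Proof.* Let $k=\lfloor\min\{\sqrt d,n^{1/3}\}/2\rfloor$ and $J=k^2$. Use the construction above with $4k^3$ in place of $n$, so that (7) holds. The sample consists of the $2k^3$ rare examples and $2k^3$ weak examples, padded with zero vectors. The validation examples are $a/2$ and $\varepsilon u$.

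The vectors $a$ and $u$ are eigenvectors of $H$, with eigenvalues of order $k^3$ and $k^3\varepsilon^2$. Thus $\Phi_\mu\lesssim k^{-3}$ for all $\mu>0$, while Lemma 1 gives $\mathrm{Err}\gtrsim k^{-2}$. □

**Remark 3:** The conclusion holds for all penalties on a single event. It therefore covers cross-validation, which is used in the experiments of [9], and even a choice of $\lambda$ made with knowledge of $w_*$.

## 3 ERROR BOUND MINIMIZATION VERSUS RANDOM SAMPLING

A worst-case sample would matter little if the active learner never chose it. We now build a pool on which it does.

### 3.1 THE CRITERION

Let $\mathcal U$ be a pool in which examples may be repeated, each copy having its own independent label. As in the experiments of [9], the pool also serves as the validation set.

Given a classifier $w_0$ and a parameter $\mu_0>0$, the rule in Eq. (5) of [9] selects a batch $\mathcal B\subset\mathcal U$ of size $b$ that minimizes
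$$\Psi(\mathcal B)=\mathrm{tr}\big(MA_{\mathcal B}^{-1}\big),$$
where
$$A_{\mathcal B}=\mu_0I+\sum_{x\in\mathcal B}\sigma'(x^\top w_0)xx^\top,\qquad
M=\sum_{x\in\mathcal U}\sigma'(x^\top w_0)xx^\top .$$
For the first batch we allow $w_0=0$, which uses no labels, or $w_0=w_*$, which gives the exact bound.

### 3.2 THE SEPARATION

**Theorem 4.** *Let $n=bT$, where $b/T$ exceeds a sufficiently large constant. There exist a pool in the unit ball and a parameter with $\|w_*\|\le3$ for which the following hold.*

*(a) Let the first batch be any minimizer of $\Psi$, with any $\mu_0>0$ and $w_0\in\{0,w_*\}$. Let the other $n-b$ examples be chosen by any adaptive rule. Then the labeled set has $\Phi_{\mu_0}\le C/b$. Yet, with probability at least $0.9$, every symmetric-penalty estimate fitted to it satisfies*
$$\mathrm{Err}(\hat w)\ge c\,(b/T)^{1/3}/n .$$

*(b) If instead $n$ examples are drawn uniformly without replacement, then $\mathbb E\,\mathrm{Err}(\hat w_\mu)\le C/n$ for a suitable constant $\mu$.*

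*Proof.* Use the construction of Section 2.5 with
$$k=\lfloor(b/T)^{1/3}\rfloor,\qquad J=\lfloor b/(5k)\rfloor,\qquad d=2k+J.$$
Since $nk^3\le b^2$, condition (7) holds. The pool consists of $P=n^3$ common examples, $P$ weak examples, and $k$ copies of each rare example.

(a) Put $p=\sigma'(a^\top w_0/2)/4$ and $q=\varepsilon^2\sigma'(\varepsilon u^\top w_0)$. For large $k$ we have $q\le p$. Also,
$$M=(P+2kJ)\,p\,aa^\top+Pq\,uu^\top+2kp\sum_je_je_j^\top .$$
Let $\mathcal B$ be a minimizer, and let $N$ be the number of its examples that are not weak.

We first show that $N\ge2kJ$. Suppose not, and replace one weak example by a common one. Let
$$s=1/(a^\top A_{\mathcal B}^{-1}a)\le a^\top A_{\mathcal B}a=\mu_0+Np .$$
By the Sherman–Morrison formula, $a^\top A_{\mathcal B}^{-1}a$ falls from $1/s$ to $1/(s+p)$. So the $a$-term of $\Psi$ decreases by at least
$$P/(\mu_0/p+N+1)^2 .$$
The $e_j$-terms do not increase, and the $u$-term increases by at most
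$$P/(\mu_0/q+b-N-1)^2 .$$
Since $q\le p$ and $N+1\le2b/5<b-N-1$, the decrease is strictly larger. This contradicts minimality.

Next, let $\mathcal B'$ contain all the rare examples, $N-2kJ$ common examples and $b-N$ weak examples. The vectors $a,u,e_1,\dots,e_J$ are eigenvectors of $A_{\mathcal B'}$. For each of these vectors $z$,
$$z^\top A_{\mathcal B}^{-1}z\ \ge\ \frac1{z^\top A_{\mathcal B}z}\ \ge\ \frac1{z^\top A_{\mathcal B'}z}\ =\ z^\top A_{\mathcal B'}^{-1}z .$$
If $\mathcal B$ omits a rare example with index $j$, the middle inequality is strict at $z=e_j$, and then $\Psi(\mathcal B')<\Psi(\mathcal B)$. So $\mathcal B$ contains every rare example in the pool. Later batches can add only common and weak examples, and Lemma 1 gives the lower bound on the error.

To bound the criterion, compare $\mathcal B$ with the batch consisting of all the rare examples, $\lfloor b/2\rfloor$ weak examples, and common examples for the rest. This gives $\Psi(\mathcal B)/|\mathcal U|\lesssim1/b+J/P\lesssim1/b$. Replacing $w_0$ by $w_*$ changes the criterion by a constant factor, and adding examples cannot increase it. Hence $\Phi_{\mu_0}\lesssim1/b$.

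(b) The random sample contains a rare example with probability at most $1/n$. Given that it contains none, Chebyshev's inequality shows that it has at least $n/4$ common and $n/4$ weak examples, except with probability at most $4/n$. Since $\mathrm{Err}\le1$, these exceptional events contribute $O(1/n)$. So do the rare validation examples, which make up less than a $1/n$ fraction of the pool.

What remains is a problem in the plane spanned by $a$ and $u$, with $\Phi_\mu\lesssim1/n$. Conditionally on the selected examples, apply Theorem 1 with $d=2$ and $\mu=K\log4$. □

**Remark 4:** For fixed $T$, the two errors are $\Omega(n^{-2/3})$ and $O(1/n)$. For $T=1$ the exponent $2/3$ is sharp in the following sense. On any pool, if a set selected without using labels has $\Phi_\mu=O(1/n)$ at $\mu=2Kn^{1/3}$, then Theorem 1 gives $\mathbb E\,\mathrm{Err}(\hat w_\mu)=O(n^{-2/3})$. We do not claim that the dependence on $T$ is sharp.

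## 4 RELATED WORK

The closest results are pointwise bounds for logistic regression on a fixed sample. Jun et al. [10] obtain a confidence width with no polynomial factor in $d$ for the maximum likelihood estimate. They require a burn-in condition, roughly $\max_i x_i^\top H^{-1}x_i\le1/d$. They note that regularization removes this condition at the cost of a factor $\sqrt d$ in the width, as in Faury et al. [7]. For root mean squared error and fixed $R$, Theorems 1 and 3 show that the right factor is $\min\{d^{1/4},n^{1/6}\}$. Those papers avoid exponential dependence on $R$, which our upper bound does not.

Kayal et al. [11] use confidence intervals for penalized kernel logistic regression whose multiplier is independent of $n$ and $d$. Theorem 3 shows that, for the norm-penalized estimator, no such multiplier is valid for all samples in the unit ball. It does not address particular kernels or sampling rules. Chardon et al. [4] bound the likelihood ratio for arbitrary fixed samples, which is an in-sample quantity.

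A second line of work studies the bias of maximum likelihood when there are many parameters. Our paired examples are a version of the stratified designs of Neyman and Scott [12] and Breslow [3], and Portnoy [13] studies the effect of growing dimension. Expanding a penalized estimator around its linearization is also standard [1, 14]. To our knowledge, the worst-case trade-off between this bias and the penalty had not been determined. Bias corrections such as Firth's [8], and one-step estimators such as that of Bae and Lee [2], lie outside the class covered by our lower bounds.

A third line concerns active learning itself. Chaudhuri et al. [5] and Chen and Biros [6] justify Fisher information criteria when the sample is large relative to problem-dependent quantities. Theorem 4 shows what can happen to the criterion of [9] without such a condition. Tifrea et al. [15] prove that margin-based sampling can lose to passive learning in high dimension. Our example instead concerns the exact minimizer of the bound in [9], and the gap is polynomial in $n$.

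## 5 CONCLUSIONS AND FUTURE WORK

For bounded parameter norm, the multiplier in the bound of [9] can be reduced from at least $n$ to order $\min\{\sqrt d,n^{1/3}\}$, and no symmetric convex penalty reduces it further. The remaining factor can make exact bound minimization polynomially worse than random sampling in a well-specified model.

We leave open the sharp dependence on $R$ and the exact multiplier for $\mu$ below $K\log(2r)$. Our separation also requires the batch size to be much larger than the number of batches, and it would be interesting to know whether it extends to fully sequential selection.
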